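\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\Full}{\texttt{Full-Eval}}
\newcommand{\Low}{\texttt{Low-Eval}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The BFGS-based full-low evaluation method has complexity exponent eight on smooth non-convex functions of three or more variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
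The full-low evaluation method of Berahas, Sohab, and Vicente takes finite-difference BFGS steps and switches to probabilistic direct search when the line search backtracks too far. Its known bound of $O(\eps^{-2})$ successful line searches to reach gradient norm~$\eps$ rests on conditions on the directions that the implemented method does not enforce.

We determine the complexity exponent of the implemented method, in exact arithmetic and with a difference parameter that is at most a small multiple of~$\eps$. Fix a dimension $n\ge3$ and sufficiently large bounds on the Lipschitz constant of the gradient and on the initial optimality gap. Then the worst-case expected number of iterations is $\eps^{-8}\exp(\Theta(\sqrt{\log(1/\eps)}))$.

The upper bound holds in every dimension and assumes nothing about the directions, provided that the initial BFGS scaling is subject to the same curvature test as the updates. The lower bound comes from an explicit smooth function, depending on~$\eps$. On it, direct search first lowers the switching threshold, and the line search then takes very many successful steps without switching again.
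\end{abstract}

\section{Introduction}

Derivative-free optimization methods minimize a function from its values alone. Some of them spend many evaluations per iteration to approximate a gradient and learn curvature. Others try one or two points per iteration and are less sensitive to noise or non-smoothness. The full-low evaluation methods of Berahas, Sohab, and Vicente~\cite{BSV}, extended to linear constraints in~\cite{RSV}, combine iterations of both kinds, called \Full{} and \Low{}.

We study the version implemented in~\cite{BSV} on the problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is bounded below, possibly non-convex, and has a Lipschitz continuous gradient. The quantity of interest is the random number of iterations
\[
T_\eps=\min\{k:\|\nabla f(x_k)\|\le\eps\}.
\]

\subsection{What is known about the method and its components}

According to~\cite[Theorem~3.1]{BSV}, only $O(\eps^{-2})$ successful \Full{} iterations precede~$T_\eps$. That theorem requires an accurate approximate gradient~$g_k$ and a direction~$p_k$ satisfying
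\begin{equation}\label{eq:angle}
\cos(-g_k,p_k)>\kappa,\qquad \|g_k\|\le u_p\|p_k\|,
\end{equation}
with positive constants $\kappa$ and $u_p$ that enter the bound. The implementation does not check~\eqref{eq:angle}. It has two other safeguards. It skips a BFGS update unless the step and the change of gradient form a sufficiently acute angle, and it abandons a line search whose stepsize falls below a threshold set by the direct search. We know of no earlier complexity result based on these safeguards alone.

The \Low{} component is well understood. Direct search along a random direction and its negative, with a quadratic forcing function, needs $O(n\eps^{-2})$ evaluations with overwhelming probability~\cite{GRVZ}.

For BFGS, the global theory goes back to the trace and determinant arguments of Powell~\cite{Powell} and of Byrd and Nocedal~\cite{BN}. Ding, Jin, Yang, and Zhou~\cite{DJYZ} recently obtained a sharp $O(\eps^{-2})$ bound for smooth convex functions under an Armijo--Wolfe line search. On non-convex functions, unsafeguarded BFGS can fail to converge~\cite{Dai,Masc}, and cautious skipping of updates restores convergence~\cite{LF}. For trust-region methods, sharp bounds worse than $\eps^{-2}$ are known when the model Hessians may grow~\cite{DHO,LO}. In the examples showing sharpness, however, the matrices follow a prescribed growth law and are not generated by a quasi-Newton formula.

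\subsection{The exact exponent of the implemented method}

Let $\mathcal F(n,L,\Delta)$ be the class of functions on $\R^n$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$. Fix $n\ge3$, and fix $L$ and $\Delta$ above thresholds that depend only on the parameters of the method. For the method stated in Section~\ref{sec:method}, all sufficiently small~$\eps$, and every difference parameter $h\le\eps/(\sqrt nL)$, Theorems~\ref{th:upper} and~\ref{th:lower} give
\begin{equation}\label{eq:main}
\eps^{-8}e^{\sqrt{\log(1/\eps)}}
\;\le\;\sup_{f\in\mathcal F(n,L,\Delta)}\E[T_\eps]
\;\le\;\eps^{-8}e^{10\sqrt{\log(1/\eps)}} .
\end{equation}
There is also a function in the class on which \emph{every} realization takes $\Omega(\eps^{-8}/\log^2(1/\eps))$ successful \Full{} iterations. Both lower bounds hold with exact gradients too.

The exponent has a simple origin. Direct search brings its stepsize to about~$\eps$, so line-search stepsizes of order $\eps^2$ become acceptable. This leaves room for about $\eps^{-4}$ BFGS updates that each add a constant to the largest eigenvalue of the Hessian approximation. Once that eigenvalue is of order $\eps^{-4}$, a successful step may decrease $f$ by as little as $\eps^2\cdot\eps^4\cdot\eps^2$.

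The upper bound adapts the trace argument of~\cite{Powell}. For the lower bound we prescribe the iterates first and interpolate afterwards, as in~\cite{CGT,Dai}. We interpolate with disjoint smooth bumps, a device also used for the DFP method in~\cite{DFP}. The new parts are a cycle of BFGS updates in three variables that raises the largest eigenvalue while barely decreasing~$f$, and a way of erasing the randomness introduced by \Low{}.

\subsection{Structure of the paper and notation}

Section~\ref{sec:method} states the method. The upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves the lower bound and identifies a change that restores the exponent two. Section~\ref{sec:concl} has final remarks.

Norms are Euclidean, $e_i$ is the $i$-th coordinate vector, and $\cos(s,y)=s^\top y/(\|s\|\|y\|)$. Unless stated otherwise, implied constants and the meaning of ``sufficiently small $\eps$'' depend only on $n$, $L$, $\Delta$, and the parameters of the method other than~$h$.

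\section{The implemented full-low evaluation method}\label{sec:method}

We follow~\cite[Section~4.1]{BSV}. The parameters $c,\epsilon_c\in(0,1)$, $\gamma_1\in(0,1]$, and $\gamma_2,\alpha_0>0$ are arbitrary but fixed. This covers the values $\epsilon_c=10^{-10}$, $\gamma_1=10^{-5}$, $\gamma_2=10^{-3}$ used there. The forcing function and the approximate gradient are
\[
\rho(\alpha)=\min\{\gamma_1,\gamma_2\alpha^2\},\qquad
[\nabla_hf(x)]_i=\frac{f(x+he_i)-f(x)}{h},
\]
and we allow $h=0$, with $\nabla_0f=\nabla f$. A pair $(s,y)$ is used only if
\begin{equation}\label{eq:test}
s^\top y>0\quad\text{and}\quad\cos(s,y)\ge\epsilon_c .
\end{equation}
The BFGS update of $H$, and the equivalent update of $B=H^{-1}$, are
\begin{equation}\label{eq:bfgs}
H_+=\Big(I-\frac{sy^\top}{s^\top y}\Big)H\Big(I-\frac{ys^\top}{s^\top y}\Big)+\frac{ss^\top}{s^\top y},
\qquad
B_+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}.
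\end{equation}
The method starts with $H=I$ and a \Full{} iteration.

\begin{algo}[\Full{} iteration $k$]\leavevmode
\begin{enumerate}
\item Set $g_k=\nabla_hf(x_k)$ and $\alpha_{k+1}=\alpha_k$.
\item If $k>0$, let $k'$ be the previous \Full{} iteration, $s=x_k-x_{k'}$, and $y=g_k-g_{k'}$. If~\eqref{eq:test} holds, update $H$ by~\eqref{eq:bfgs}, after first resetting $H=(s^\top y/y^\top y)I$ in the case $k=1$.
\item Set $H_k=H$ and $p_k=-H_kg_k$. Try, in order, those $\beta\in\{1,\frac12,\frac14,\dots\}$ with $\beta\ge\rho(\alpha_k)$, until
\begin{equation}\label{eq:armijo}
f(x_k+\beta p_k)\le f(x_k)+c\beta g_k^\top p_k .
\end{equation}
\item If a stepsize $\beta$ is accepted, set $x_{k+1}=x_k+\beta p_k$ and stay in \Full{}. Otherwise set $x_{k+1}=x_k$, let $nb$ be the number of rejected stepsizes, and start a \emph{phase} of \Low{} iterations.
\end{enumerate}
\end{algo}

\begin{algo}[\Low{} iteration $k$]\leavevmode
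\begin{enumerate}
\item Draw $d$ uniformly from the unit sphere, independently of the past.
\item If $f\le f(x_k)-\rho(\alpha_k)$ at one of the points $x_k\pm\alpha_kd$, move to such a point and set $\alpha_{k+1}=2\alpha_k$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\alpha_k/2$.
\item Return to \Full{} if the phase had $nb$ unsuccessful iterations before this one.
\end{enumerate}
\end{algo}

All we use about the last rule is that a completed phase has $nb$ or $nb+1$ unsuccessful iterations.

We have adopted two conventions to make the method well defined. First, a pair with $s^\top y=0$ is skipped, since~\eqref{eq:bfgs} is then meaningless. Second, the initial scaling is applied only if the first pair passes~\eqref{eq:test}. In~\cite{BSV} it is applied whenever the first iteration succeeds, which can make $H$ negative definite. The second convention matters only for the upper bound, because the first pair passes the test in our examples.

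\section{A rate of convergence without conditions on the directions}\label{sec:upper}

In this section $n\ge1$ is arbitrary, and we need only two assumptions.

\begin{assumption}\label{ass:f}
The function $f$ belongs to $\mathcal F(n,L,\Delta)$.
\end{assumption}

\begin{assumption}\label{ass:h}
The difference parameter satisfies $0\le h\le\eps/(\sqrt nL)$.
\end{assumption}

Since $[\nabla_hf(x)]_i=\int_0^1\partial_if(x+\tau he_i)\,d\tau$, the map $\nabla_hf$ is $\sqrt nL$-Lipschitz and differs from $\nabla f$ by at most $\sqrt nLh/2\le\eps/2$. Hence $\|g_k\|>\eps/2$ at \Full{} iterations $k<T_\eps$, and every pair that passes~\eqref{eq:test} satisfies
\begin{equation}\label{eq:M}
\frac{\|y\|^2}{s^\top y}\le M:=\max\{1,\sqrt nL/\epsilon_c\}.
\end{equation}
We first count iterations in terms of the smallest direct-search stepsize.

\begin{lemma}\label{lm:count}
Let Assumptions~\ref{ass:f}--\ref{ass:h} hold. Let $K\le T_\eps$ be finite, and suppose that $\alpha_k\ge\underline\alpha>0$ for all $k\le K$. Put
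\[
r=\rho(\underline\alpha),\qquad
\ell=\frac{2\Delta}{r}+\log_2\frac{\alpha_0}{\underline\alpha},\qquad
W=\frac{4\Delta}{c\,r\eps^2}.
\]
Then at most $\ell$ of the first $K$ iterations are of \Low{} type, and
\[
K\le2\ell+1+W\big(M(n+\ell+2)+M^2W/4\big).
\]
\end{lemma}

\begin{proof}
Consider only iterations $k<K$. At most $\Delta/r$ \Low{} iterations succeed. As $\alpha_K\ge\underline\alpha$, the unsuccessful ones outnumber them by at most $\log_2(\alpha_0/\underline\alpha)$. This proves the first claim. It also shows that at most $\ell+1$ \Full{} iterations fail.

For a successful \Full{} iteration let $q_k=g_k^\top H_kg_k/\|g_k\|^2$. Its stepsize is at least~$r$, so it decreases $f$ by at least $c\,rq_k\eps^2/4$. Thus $\sum q_k\le W$.

By~\eqref{eq:M}, $\tr B\le(n+1)M$ until the first update at an iteration $k\ge2$. Consider such an update. If iteration $k'$ failed, the trace grows by at most~$M$. If it succeeded, then $Bs$ is a multiple of $g_{k'}$, and by~\eqref{eq:bfgs} the trace grows by at most
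\[
M-\frac1{q_{k'}}\le\frac{M^2q_{k'}}4 .
\]
Therefore $\tr B\le M(n+\ell+2)+M^2W/4$ throughout. Each $q_k$ is at least the reciprocal of this bound, and $\sum q_k\le W$ completes the count.
\end{proof}

Next we show that $\alpha_k$ is unlikely to fall far below~$\eps$. Let $\bar\alpha$ be the largest number of the form $2^i\alpha_0$, $i\in\mathbb Z$, that does not exceed $\eps/(\sqrt n(L/2+\gamma_2))$. Take $\eps$ so small that $\bar\alpha\le\alpha_0$ and $\gamma_2\bar\alpha^2\le\gamma_1$, and define
\[
Z_k=\log_2(\bar\alpha/\alpha_k)\in\mathbb Z,\qquad J=\max\Big\{0,\sup_{k\le T_\eps}Z_k\Big\}.
\]

\begin{lemma}\label{lm:tail}
Let Assumptions~\ref{ass:f}--\ref{ass:h} hold. Uniformly in the integer $j\ge3$,
\[
\Prob(J\ge j)=O\big(\eps^{-2}2^{-j^2/2+4j}\big).
\]
\end{lemma}

\begin{proof}
If a \Low{} iteration $k<T_\eps$ fails, Taylor's inequality gives $|\nabla f(x_k)^\top d|<(L/2+\gamma_2)\alpha_k$. For a uniform unit vector, $\Prob(|d_1|\le\tau)\le\sqrt n\,\tau$. This is immediate for $n\le2$, and for $n\ge3$ the density of $|d_1|$ is at most $\sqrt{2n/\pi}$. So the conditional probability of failure is at most $\alpha_k/\bar\alpha=2^{-Z_k}$.

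Let $\phi(z)=1$ for $z\le2$ and $\phi(z)=2^{(z-1)(z-2)/2}$ for $z\ge3$. Then $\phi(z+1)\le\phi(z)+1$ for $z\le2$, while for $z\ge3$
\[
2^{-z}\phi(z+1)+\phi(z-1)=\big(\tfrac12+2^{2-z}\big)\phi(z)\le\phi(z).
\]
\Full{} iterations leave $Z_k$ unchanged. Hence $\phi(Z_k)$ minus the number of \Low{} iterations before~$k$ is a supermartingale up to time~$T_\eps$.

Stop it when $k=T_\eps$ or $Z_k=j$. By Lemma~\ref{lm:count} with $\underline\alpha=2^{-j}\bar\alpha$, this stopping time is bounded and is preceded by $O(\eps^{-2}4^j)$ \Low{} iterations. Optional stopping yields $\phi(j)\Prob(J\ge j)=O(\eps^{-2}4^j)$, as required.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:f}--\ref{ass:h} hold. For sufficiently small $\eps$,
\[
\E[T_\eps]\le\eps^{-8}e^{10\sqrt{\log(1/\eps)}} .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:tail}, $J$ is almost surely finite. Lemma~\ref{lm:count} with $\underline\alpha=2^{-J}\bar\alpha$ has $\ell=O(\eps^{-2}4^J)$ and $W=O(\eps^{-4}4^J)$, so $T_\eps=O(\eps^{-8}16^J)$.

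Let $j_0=\sqrt{8\log_2(1/\eps)}$, which we may assume is at least~$36$. For $j>j_0$ we have $\eps^{-2}\le2^{j^2/4}$ and $j^2/4\ge9j$, whence $16^j\Prob(J\ge j)=O(2^{-j})$. It follows that $\E[16^J]\le16^{j_0}+O(1)$. Finally, $16^{j_0}=\exp\big(4\sqrt{8\log2}\,\sqrt{\log(1/\eps)}\big)$ and $4\sqrt{8\log2}<10$.
\end{proof}

\begin{remark}
An iteration before $T_\eps$ uses $O(n+J+\log(1/\eps))$ function values. The same calculation therefore gives the same bound for the expected number of function evaluations.
\end{remark}

\section{A matching lower bound}\label{sec:lower}

We build the example in $\R^3$, in units where gradients have norm at least $1/2$ and the total decrease is $O(R^2)$. The large parameter $R$ will later be of order $1/\eps$. Let $b$ be an integer such that
\begin{equation}\label{eq:range}
R^{-3}\le\beta_*:=2^{-b}\le R^{-1}.
\end{equation}
Fix $t\in(0,1]$ with $(1+t^2)^{-1/2}>\epsilon_c$, and put $A=2b/t^2$. In Sections~\ref{sec:moves}--\ref{sec:function}, asymptotic notation refers to $R\to\infty$, is uniform in~$b$, and depends only on~$\epsilon_c$.

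\subsection{Three ways of steering the BFGS matrix}\label{sec:moves}

Write $\R^3=\R\times\R^2$. Given a positive definite $H$, define $\mu>0$ and $m\in\R^2$ by $He_1=\mu(1,m)$, and let $C$ be the lower right $2\times2$ block of $B=H^{-1}$. Block inversion gives
\begin{equation}\label{eq:block}
H=\mu\begin{pmatrix}1\\ m\end{pmatrix}\begin{pmatrix}1\\ m\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&C^{-1}\end{pmatrix},
\qquad
B=\begin{pmatrix}1/\mu+m^\top Cm&-m^\top C\\-Cm&C\end{pmatrix}.
\end{equation}
We describe a gradient $g$ by its \emph{coordinates} $(u,w)\in\R\times\R^2$ relative to~$H$, defined by $g=(-u/\mu-m^\top w,\;w)$. Then
\begin{equation}\label{eq:coord}
p=-Hg=(u,\;um-C^{-1}w),\qquad a:=g^\top Hg=\frac{u^2}{\mu}+w^\top C^{-1}w .
\end{equation}
After a step $s=\beta p$, we are free to choose the next gradient $g_+=g+y$. We use three choices. A subscript $+$ marks quantities that belong to the next matrix and gradient.

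\begin{lemma}\label{lm:moves}
\begin{enumerate}[\rm(a)]
\item \emph{Skipping.} Let $u>0$, and let $g_+$ have coordinates $(u_+,w_+)$ relative to the same~$H$, with $w_+\ne w$. Then
\begin{equation}\label{eq:skip}
\cos(s,y)\le\frac{|u_+-u|}{\mu\|w_+-w\|}+2\|m\|+\frac{\|C^{-1}w\|}{u}.
\end{equation}
\item \emph{Softening.} Let $u>0$, $\mu'>0$, and $y=(\beta u/\mu')e_1$. The update~\eqref{eq:bfgs} gives
\[
\mu_+=\mu',\quad m_+=m-\frac{C^{-1}w}{u},\quad C_+=C-\frac{ww^\top}{a},\quad u_+=\frac{\mu'a}{u}-\beta u,\quad w_+=w,
\]
and $\cos(s,y)=(1+\|m_+\|^2)^{-1/2}$.
\item \emph{Stiffening.} Let $u=0$ and $w\neq0$, so that $s=(0,\sigma)$ with $\sigma=-\beta C^{-1}w$. Let $\sigma^\perp$ be $\sigma$ rotated by a right angle. Given $u'\in\R$, put
\[
\hat y=\sigma+t\sigma^\perp,\qquad\eta=-\frac{u'\|\sigma\|^2}{\mu\beta a},\qquad y=(\eta-m^\top\hat y,\;\hat y).
\]
The update~\eqref{eq:bfgs} gives
\[
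\mu_+=\mu,\quad m_+=m-\frac{\eta\sigma}{\|\sigma\|^2},\quad C_+=C-\frac{ww^\top}{a}+\frac{\hat y\hat y^\top}{\|\sigma\|^2},\quad u_+=u',\quad w_+=w+\hat y,
\]
and $\cos(s,y)=\big(1+t^2+(\eta-m^\top\hat y)^2/\|\sigma\|^2\big)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Splitting $s^\top y$ into its two blocks gives
\[
\cos(s,y)\le\frac{|e_1^\top y|}{\|w_+-w\|}+\frac{\|um-C^{-1}w\|}{u},
\]
and $e_1^\top y=-(u_+-u)/\mu-m^\top(w_+-w)$.

In (b) and (c), the formulas for $w_+$ and the cosines are direct computations. Since $Bs=-\beta g$, we have $B_+=B-gg^\top/a+yy^\top/s^\top y$, which gives~$C_+$. It remains to find $H_+e_1=\mu_+(1,m_+)$ and $u_+=-g_+^\top H_+e_1$.

(b) The secant equation $H_+y=s$ gives $H_+e_1=\mu'p/u$. Hence $u_+=(\mu'/u)(a-\beta u^2/\mu')$.

(c) Here $e_1^\top s=0$, $y^\top(1,m)=\eta$, and $s^\top y=\|\sigma\|^2$. So~\eqref{eq:bfgs} gives $H_+e_1=\mu\big((1,m)-\eta s/\|\sigma\|^2\big)$. Moreover, $y^\top H_+e_1=s^\top e_1=0$, $g^\top(1,m)=0$, and $g^\top s=-\beta a$. Therefore $u_+=-\mu\eta\beta a/\|\sigma\|^2=u'$.
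\end{proof}

\subsection{A slow sequence of successful steps}

A \emph{reference sequence} consists of gradients $g_i$ and stepsizes $\beta_i$, $0\le i\le N$. They determine points and matrices through $z_0=0$, $H_0=I$, $p_i=-H_ig_i$, and $z_{i+1}=z_i+\beta_ip_i$, where $H_{i+1}$ is obtained by Step~2 of Algorithm~1. We write $a_i=g_i^\top H_ig_i$. The \emph{overshoots} of step $i$ are the points $z_i+2^l\beta_ip_i$ with $1\le l\le\log_2(1/\beta_i)$. These are the points that the line search will have to reject.

\begin{lemma}\label{lm:seq}
For large $R$ there is a reference sequence with $N\ge R^4/(\beta_*b)^2$, and an index $P$, with the following properties.
\begin{enumerate}[\rm(i)]
\item We have $\beta_i=1$ for $i<P$ and for $i=P+1$, and $\beta_i=\beta_*$ otherwise. Also $\frac12\le\|g_i\|=O(R)$, $\|g_i\|\le\|p_i\|$, and $\sum_i\beta_ia_i=O(R^2)$.
\item The points split into \emph{clusters} of at most three consecutive points, the first of which is the \emph{centre}. The first coordinates of distinct centres differ by at least $10R$. In a cluster of several points, the mutual distances lie in $[1,4]$, the gradients are $O(1)$, and $\beta_ia_i=O(1)$ for the internal steps. The points $z_P$ and $z_{P+1}$ are clusters by themselves.
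\item An overshoot of a step between two clusters differs from every centre by at least $10R$ in its first coordinate. An overshoot of an internal step~$i$ occurs only if $z_i$ is a centre. It has the same first coordinate as $z_i$, and distance at least~$1$ from each point of that cluster.
\item We have $1\le\|g_P\|\le2$, $R\le\|g_{P+1}\|\le2R$, and $\|B_P\|\le1$, where $B_P=H_P^{-1}$. The pairs produced by steps $P$ and $P+1$ fail~\eqref{eq:test}. They still fail if $g_{P+1}$ and $p_{P+1}$ are replaced by $g_{P+1}+B_P\omega$ and $p_{P+1}-\omega$, with $\|\omega\|\le R/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
From index $2$ on, we declare each step to be a skipping, softening, or stiffening step. A step is a skipping step unless we say otherwise, and after such a step the coordinates $(u,w)$ can be chosen freely. Whenever we prescribe $w=\pm w'$, we pick the sign for which $w$ is at distance at least $\|w'\|$ from the preceding~$w$. The recursions for $\mu,C,u,w$ in Lemma~\ref{lm:moves} do not involve~$m$. We can therefore define the whole sequence first, and then check that the test~\eqref{eq:test} makes the declared decisions.

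\medskip\noindent\emph{Stage 1: making $\mu$ large.} All stepsizes equal~$1$. Take $g_0=-2e_1$, $g_1=-e_1$, and $g_2=-(1-2/R^2)e_1$. Both pairs have cosine~$1$, and
\[
z_1=2e_1,\quad H_1=2I,\quad z_2=4e_1,\quad H_2=\diag(R^2,2,2).
\]
At index $2$ we thus have $\mu=R^2$, $m=0$, $C=I/2$, and $(u,w)=(R^2-2,0)$.

Append $28$ pairs of indices. The first index of a pair has $u=\sqrt{\mu R}$ and $w=\pm(R^{1/4},0)$, and is left by softening with $\mu'=R\mu$. Inductively, $a=R+O(R^{1/2})$ at that index, $C$ decreases by a matrix of norm at most $R^{-1/2}$, and $m$ changes by $O(R^{-5/4})$. The second index has $u_+=(a-1)u$ and $a_+=O(R^2)$.

Throughout this stage, from index $2$ on, $R^{3/2}\le u\le\mu$. At its end, $u=O(R^{16})$, $C=I/2+o(1)$, and $\mu=R^{30}$. The value of $\mu$ will not change again. Put
\[
\bar u=\sqrt{\mu A},\qquad D=\beta_*\bar u\ge R^{12}.
\]

\noindent\emph{Stage 2: two special indices.} The next index, $P=59$, has $u=\bar u$, $w=(1,0)$, and stepsize~$\beta_*$. Index $P+1$ has $u=5D$, $w=(R,0)$, and stepsize~$1$. Both have $a=O(R^2)$. All later stepsizes equal~$\beta_*$.

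\medskip\noindent\emph{Stage 3: raising an eigenvalue.} Let $\lambda\le\Lambda$ be the eigenvalues of the current $C$, with orthonormal eigenvectors $v_1,v_2$. Perform $N_3=\lceil R^2/(\beta_*b^2)\rceil\le R^5$ cycles, each of the following form.
\begin{enumerate}
\item While $\lambda>\beta_*^2A$, append two indices. The first has $u=\bar u$ and $w=\pm(v_2+\zeta v_1)$, where $1/\Lambda+\zeta^2/\lambda=(4+\beta_*)A$. It is left by softening with $\mu'=\mu$, which determines the second.
\item Append three indices. The first has $u=0$ and $w=\pm(v_2+\lambda v_1/\beta_*)$. It is left by stiffening with $u'=\bar u$, which determines the second. The third has $u=5\bar u$ and $w=\pm v_2$.
\end{enumerate}
We claim that after $\nu$ cycles
\begin{equation}\label{eq:inv}
\Lambda\ge\tfrac25+\tfrac12\nu t^2,\qquad\tfrac19\le\lambda\le1,
\end{equation}
and that $\Lambda\ge1/4$ at all times. The bounds~\eqref{eq:inv} hold for $\nu=0$. Suppose they hold at the start of a cycle.

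At a softening index, $a=(5+\beta_*)A$. Lemma~\ref{lm:moves}(b) gives
\[
u_+=5\bar u,\qquad\det C_+=\frac{\det C}{5+\beta_*},\qquad\Lambda\ge\Lambda_+\ge v_2^\top C_+v_2\ge\Lambda-\frac1{5A}.
\]
The first $b$ softenings of a cycle lower $\Lambda$ by at most $b/(5A)=t^2/10$ in total. During them $\Lambda\ge3/10$ and $\Lambda/\Lambda_+=1+o(1)$, so $\lambda/6\le\lambda_+\le\lambda/4$. Since $4^{-b}=\beta_*^2$ and $\beta_*^2A<1/9$, the loop runs between $1$ and $b$ times and ends with
\[
\beta_*^2A/6<\lambda\le\beta_*^2A .
\]

At the stiffening index we then have $a=1/\Lambda+\lambda/\beta_*^2\in[A/6,A+4]$ and $\sigma=\mp(v_1+\beta_*v_2/\Lambda)$, so $1\le\|\sigma\|\le2$. The matrix $C-ww^\top/a$ is positive semidefinite and annihilates~$\sigma$. Its other eigenvalue $S$ is at least $v_2^\top(C-ww^\top/a)v_2\ge\Lambda-6/A$. Thus $S$ falls short of the value of $\Lambda$ at the start of the cycle by at most $t^2/10+6/A\le t^2/8$. In particular $S\ge1/4$. In the orthonormal basis parallel to $\sigma,\sigma^\perp$,
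\[
C_+=\begin{pmatrix}1&t\\ t&S+t^2\end{pmatrix}.
\]
Hence $\Lambda_+\ge S+t^2$ and $1\ge\lambda_+\ge\det C_+/\tr C_+\ge S/(S+2)\ge1/9$. This proves the claim.

We record the sizes of the data in a cycle. In a softening pair, $1\le\|w\|^2\le1+5A$, and by the Sherman--Morrison formula the second index has
\[
a_+=25A+(4+\beta_*)(5+\beta_*)A .
\]
At a stiffening index, $1\le\|w\|\le2$ and $\|w_+\|\le5$. Also $\|w_+\|\ge1/2$, because $w_+^\top\sigma=\|\sigma\|^2-\beta_*a$ and $\beta_*a=o(1)$. Since $\lambda_+\ge1/9$, the last two indices of the cycle have $a=O(A)$ too. So $a=O(A)$ at each of the at most $2b+3$ indices of a cycle, and this stage contributes $O(\beta_*N_3bA)=O(R^2)$ to $\sum\beta_ia_i$.

Finally, $\|C^{-1}w\|^2\le a/\lambda=O(\beta_*^{-2})$ throughout the stage, so that
\begin{equation}\label{eq:drift}
\|C^{-1}w\|/\bar u=O(R^{-12}),\qquad|\eta|=O\big(1/(\beta_*\sqrt\mu)\big)=O(R^{-12}).
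\end{equation}

\noindent\emph{Stage 4: slow descent.} Append $N_4=2\lceil R^4/(\beta_*b)^2\rceil=O(R^{10})$ indices with $w=\pm v_2$ and with $u$ alternating between $10R/\beta_*$ and $50R/\beta_*$, starting with the former. By~\eqref{eq:inv},
\[
a=\frac{u^2}{\mu}+\frac1\Lambda=O(R^{-22})+O(1/N_3)=O(\beta_*b^2/R^2).
\]
This stage therefore also contributes $O(R^2)$ to $\sum\beta_ia_i$.

\medskip\noindent\emph{The test makes the declared decisions.} Stage~3 has $O(bR^5)$ updates, and by~\eqref{eq:drift} each changes $m$ by $O(R^{-12})$. Together with Stage~1, this gives $m=o(1)$ throughout. The cosine is thus $1-o(1)$ at softening steps and $(1+t^2)^{-1/2}-o(1)$ at stiffening steps. Both exceed~$\epsilon_c$.

Now consider the right-hand side of~\eqref{eq:skip} at a skipping step. Between two indices of Stage~1, its first term is at most $R^{-1/4}$. Afterwards that term is $O(R^{-14})$, since $u=O(R^{16})$ and $\|w_+-w\|\ge1$. The last term is $o(1)$ in Stage~3 by~\eqref{eq:drift}. It is $o(1)$ in the other stages because there $\|C^{-1}w\|=O(R)$ and $u\ge R^{3/2}$. Hence every skipping step fails~\eqref{eq:test}.

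\medskip\noindent\emph{Properties (i) and (iv).} For $i\ge3$ we have $\|w\|\le\|g_i\|\le(1+o(1))\|w\|+o(1)$. Moreover $\|p_i\|\ge R^{3/2}$ for $i\ge2$, except at stiffening indices, where $\|p_i\|\ge R$ and $\|g_i\|\le3$. With the explicit values at $i\le2$, this gives (i) and the gradient bounds in~(iv). The bound $\|B_P\|\le1$ follows from~\eqref{eq:block}. The perturbation in (iv) changes both $u$ and $w$ at index $P+1$ by at most $R/4$. The neighbouring indices have $\|w\|=O(\sqrt A)$, so the estimates just made for~\eqref{eq:skip} remain valid.

\medskip\noindent\emph{Properties (ii) and (iii).} The clusters are $\{z_0,z_1,z_2\}$, the two endpoints of each stiffening step, and the remaining points taken singly. Step $i$ advances the first coordinate by $\beta_iu$, which is at least $10R$ between clusters. This gives~(ii). The only internal steps with overshoots are the stiffening steps, and for them (iii) follows from $u=0$ and $\|\sigma\|\ge1$.

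Measure the first coordinate from $z_P$ in units of~$D$. In Stages~2 and~3 the steps between clusters advance it by $1,5,1,5,\dots$. The centres of these stages, and the first point of Stage~4, therefore lie at integers congruent to $0$ or $1$ modulo~$6$. The overshoots lie at positive integers congruent to $2^l$ or $1+5\cdot2^l$ with $l\ge1$, that is, to $2$, $3$, $4$, or $5$. Stage~1 lies behind $z_P$, and Stage~4 has total extent $O(R^{11})\le D/2$. So these overshoots differ from every centre by at least $D/2$.

For the overshoots of Stage~4, repeat the argument in units of $10R$, measured from the first point of that stage. All earlier centres lie behind this point.
\end{proof}

\subsection{The objective function}\label{sec:function}

We place each cluster in a well of radius $2R$ and let the function vanish elsewhere, so that overshoots are rejected. The well at $z_P$ is affine in its inner part and will host all \Low{} iterations. The well at $z_{P+1}$ is quadratic with Hessian $B_P$. One quasi-Newton step from there cancels the displacement that \Low{} has caused.

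\begin{lemma}\label{lm:fun}
Let $R$ be large and $0\le h'\le1/4$. There is a compactly supported $F\in C^\infty(\R^3)$ with $|F|=O(R^2)$ and $\|\nabla^2F\|=O(1)$ that has the following properties. Here ``backtracking'' means trying $\beta=1,\frac12,\dots$ in~\eqref{eq:armijo} with no lower limit on~$\beta$.
\begin{enumerate}[\rm(a)]
\item For $i\ne P+1$, $\nabla_{h'}F(z_i)=\nabla F(z_i)=g_i$. If also $i<N$, backtracking from $z_i$ along $p_i$ accepts~$\beta_i$.
\item $F$ is affine on the ball of radius $R$ about $z_P$. If $\|\omega\|\le R/4$, backtracking from $z_P+\omega$ along $p_P$ accepts $\beta_*$, and so reaches $z_{P+1}+\omega$.
\item At $z_{P+1}+\omega$ we have $\nabla_{h'}F=g_{P+1}+B_P\omega$ and $\|\nabla F\|\ge1$. The resulting direction is $p_{P+1}-\omega$. The unit step is accepted and reaches $z_{P+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $F_0=-1$ and $F_{i+1}=F_i-\beta_ia_i$, subtracting a further $10R^2$ when $i\in\{P,P+1\}$. All $F_i$ are negative and $O(R^2)$. Fix a smooth $\chi:\R^3\to[0,1]$ equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. For each centre $z_i$ define $\varphi_i$ as follows. For a single point with $i\ne P+1$, let $\varphi_i(x)=g_i^\top(x-z_i)$. For a cluster of several points, let
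\[
\varphi_i(x)=\sum_{z_{i'}\text{ in the cluster}}\chi\big(4(x-z_{i'})\big)\big(F_{i'}-F_i+g_{i'}^\top(x-z_{i'})\big).
\]
Finally, with $\diag B_P$ the vector of diagonal entries of $B_P$, let
\[
\varphi_{P+1}(z_{P+1}+\omega)=\big(g_{P+1}-\tfrac{h'}2\diag B_P\big)^\top\omega+\tfrac12\omega^\top B_P\omega .
\]
Now set
\[
F(x)=\sum_{\text{centres }z_i}\chi\Big(\frac{x-z_i}{R}\Big)\big(F_i+\varphi_i(x)\big).
\]
By Lemma~\ref{lm:seq}(ii), the summands have disjoint supports. On the ball of radius $2R$ about $z_i$, the function $F_i+\varphi_i$, its gradient, and its Hessian are $O(R^2)$, $O(R)$, and $O(1)$, respectively. The product rule gives the stated bounds on $F$ and $\nabla^2F$.

We have $F(z_i)=F_i$ for all~$i$. For $i\neq P+1$, $F$ is affine with gradient $g_i$ within distance $1/4$ of~$z_i$. The stepsize $\beta_i$ satisfies~\eqref{eq:armijo} because $c<1$. By Lemma~\ref{lm:seq}(iii), $F=0$ at the overshoots of steps between clusters. At an overshoot of an internal step~$i$ we have $\varphi_i=0$, and hence $F\ge F_i$. All overshoots are therefore rejected, which proves~(a).

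For $\|\omega\|\le R/4$, Lemma~\ref{lm:seq}(iv) gives
\[
|F(z_P+\omega)-F_P|\le R/2,\qquad|F(z_{P+1}+\omega)-F_{P+1}|\le R^2 .
\]
Since $F_P\le-a_2\le-R^2/2$, the value $F(z_P+\omega)$ is negative. The overshoots of step~$P$, shifted by~$\omega$, still have $F=0$ and are rejected. The stepsize $\beta_*$ decreases $F$ by at least $\beta_*a_P$. This proves~(b).

The forward difference of a quadratic with Hessian $B_P$ exceeds its gradient by $\frac{h'}2\diag B_P$. This gives the gradient statements in~(c), and $H_{P+1}=H_P$ gives the direction. The unit step decreases $F$ by at least $a_{P+1}+9R^2$, whereas
\[
(g_{P+1}+B_P\omega)^\top H_P(g_{P+1}+B_P\omega)=a_{P+1}+2g_{P+1}^\top\omega+\omega^\top B_P\omega\le a_{P+1}+2R^2 .
\]
So the unit step is accepted.
\end{proof}

\subsection{Passing the switch condition}

It remains to show that the \Low{} iterations make the stepsize $\beta_*$ admissible before they leave the affine region about~$z_P$.

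\begin{theorem}\label{th:lower}
There are constants $L_0\ge1$ and $\Delta_0$, depending only on $\epsilon_c$ and $\alpha_0$, with the following property. Let $n\ge3$, $L\ge L_0$, and $\Delta\ge\Delta_0$. Let $\eps$ be sufficiently small, and let Assumption~\ref{ass:h} hold.
\begin{enumerate}[\rm(a)]
\item For some $C^\infty$ function in $\mathcal F(n,L,\Delta)$, every realization of the method takes
\[
\Omega\big(\eps^{-8}/\log^2(1/\eps)\big)
\]
successful \Full{} iterations before~$T_\eps$.
\item For some $C^\infty$ function in $\mathcal F(n,L,\Delta)$, with probability at least $1-\eps$ the method takes at least
\[
2\eps^{-8}e^{\sqrt{\log(1/\eps)}}
\]
successful \Full{} iterations before~$T_\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate so that $x_0=0$, and put
\[
\delta=3\eps,\qquad R=4\alpha_0/\delta,\qquad\alpha_*=2\delta/\gamma_2 .
\]
Take $j=0$ for (a) and $j=\lfloor\frac12\sqrt{\log_2R}\rfloor$ for~(b). Let $b$ be the largest integer with $2^{-b}\ge\rho(2^{1-j}\alpha_*)$. Then $\beta_*=\Theta(4^{-j}\eps^2)$, so~\eqref{eq:range} holds. Take $F$ from Lemma~\ref{lm:fun} with $h'=h/\delta\le1/(3\sqrt3)<1/4$, and define
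\[
f(x)=\delta^2F\big((x^{(1)},x^{(2)},x^{(3)})/\delta\big),
\]
where $x^{(i)}$ is the $i$-th component of~$x$. Its Hessian is $O(1)$ and $|f|=O(\alpha_0^2)$. These bounds define $L_0$ and~$\Delta_0$.

The scaling multiplies points, gradients, and directions by~$\delta$. It leaves the matrices and the tests~\eqref{eq:test} and~\eqref{eq:armijo} unchanged. If $n>3$, the matrices have an additional diagonal block, equal to $2I$ from iteration~$1$ on, and \Full{} steps do not change the additional variables. We describe points by their first three components.

The first $P$ steps have stepsize $1\ge\rho(\alpha_0)$. The method therefore follows the reference sequence to $\delta z_P$.

\medskip\noindent\emph{Behaviour near $\delta z_P$.} Within distance $4\alpha_0$ of this point, $f$ is affine and its gradient has norm in $[\delta,2\delta]$. We may assume $2\delta\alpha_0<\gamma_1$ and $2\alpha_*<\alpha_0$. The following facts hold as long as $x_k$ is within distance $\alpha_0=\delta R/4$ of~$\delta z_P$.
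\begin{enumerate}[(F1)]
\item Every new pair has $y=0$, so the matrix stays equal to~$H_P$. By Lemma~\ref{lm:fun}(b), a \Full{} iteration succeeds exactly when $\rho(\alpha_k)\le\beta_*$, and in particular when $\alpha_k\le2^{1-j}\alpha_*$. If it fails, then $1\le nb\le b$ and $2^{-nb}<\rho(\alpha_k)$.
\item A poll with $\alpha_k\le\alpha_0$ can succeed only if $\rho(\alpha_k)\le2\delta\alpha_k$, which forces $\alpha_k\le\alpha_*$. So $\alpha_k$ never exceeds $\alpha_0$, and once it is at most $2\alpha_*$ it remains so. Since $\alpha_k$ is bounded and a phase has boundedly many failures, every phase is finite.
\item A poll with $\alpha_k\le\alpha_*$ fails whenever $|\cos(\nabla f(x_k),d)|<\alpha_k/\alpha_*$. For $n\ge3$ the density of $|d_1|$ is non-increasing on $[0,1]$. Hence every poll fails with conditional probability at least $\min\{1,\alpha_k/\alpha_*\}$.
\end{enumerate}
By (F2), either a \Full{} iteration succeeds before the iterate has moved, or there is a first phase during which $\alpha_k$ becomes at most $2\alpha_*$. Give this phase the number~$0$, and number any later ones $1,2,\dots$.

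A successful poll moves the iterate by the amount by which it increases~$\alpha_k$. Once $\alpha_k\le2\alpha_*$, a failure decreases $\alpha_k$ by at most~$\alpha_*$. The distance travelled up to the end of phase $Q=\lfloor\sqrt R\rfloor$ is therefore at most
\[
2\alpha_*+(Q+1)(b+1)\alpha_*=O(R^{-1/2}\log R)\le\alpha_0 .
\]
By induction, (F1)--(F3) remain valid until a \Full{} iteration succeeds or the one following phase $Q$ has been performed.

\medskip\noindent\emph{Leaving the affine region.} If $j=0$, the \Full{} iteration after phase $0$ succeeds by~(F1), whatever directions were drawn.

Let $j\ge1$, and consider a phase with positive number. It starts with $\alpha_k\le2\alpha_*$, so $nb>\log_2(1/\rho(2\alpha_*))>j$. After its $(nb-j)$-th failure, $j$ or $j+1$ failures remain. Let $G$ be the event that all remaining polls of the phase with $\alpha_k>2^{-j}\alpha_*$ fail. It occurs as soon as the first $j+1$ such polls fail, or all of them if there are fewer. By~(F3), its conditional probability is at least $2^{-j(j+1)}\ge R^{-1/3}$.

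On $G$, the stepsize is halved at every remaining iteration until it is at most $2^{1-j}\alpha_*$, which takes at most $j$ failures. It then stays at or below this value until the phase ends. So the next \Full{} iteration succeeds. The probability that none of the phases $1,\dots,Q$ is followed by a success is at most $(1-R^{-1/3})^Q\le\eps$.

\medskip\noindent\emph{The rest of the run.} When a \Full{} iteration succeeds as above, we have $\rho(\alpha_k)\le\beta_*$ and $x_k=\delta(z_P+\omega)$ with $\|\omega\|\le R/4$. By Lemmas~\ref{lm:seq}(iv) and~\ref{lm:fun}(b,c), this step and the next lead to $\delta z_{P+2}$ with matrix $H_{P+2}$, whatever the value of~$\omega$.

\Full{} iterations do not change $\alpha_k$, so the stepsize $\beta_*$ stays admissible. By Lemma~\ref{lm:fun}(a), the method follows the reference sequence to its end. At every iterate so far, $\|\nabla f\|\ge\delta/2>\eps$. The number of successful \Full{} iterations before $T_\eps$ is thus at least
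\[
N\ge\frac{R^4}{\beta_*^2b^2}=\Omega\Big(\frac{16^j\,\eps^{-8}}{\log^2(1/\eps)}\Big).
\]
This proves (a). For (b), note that $16^{j+1}\ge\exp\big(2\sqrt{\log2}\,\sqrt{\log R}\big)$ and $2\sqrt{\log2}>1$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower}(b) together prove~\eqref{eq:main}.

\begin{remark}
With $h=0$, the gradients in these runs are exact, and $\|g_k\|\le\|p_k\|$ at every \Full{} iteration of the construction. Among the hypotheses of~\cite[Theorem~3.1]{BSV}, only the angle condition in~\eqref{eq:angle} fails to hold uniformly in~$\eps$. That condition therefore cannot be dropped, even for the BFGS directions of the implementation.
\end{remark}

\subsection{More on the switch condition}

The example exploits the fact that the switch compares $\rho(\alpha_k)$ with the line-search \emph{stepsize}. The classical search step of direct search is instead judged by the \emph{decrease} that it achieves (see~\cite[Chapter~7]{CSV}). Adding that test removes the obstruction at no extra cost per trial point.

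\begin{proposition}
Let Assumptions~\ref{ass:f}--\ref{ass:h} hold. Suppose that Algorithm~1 accepts a stepsize only if, in addition, $f(x_k+\beta p_k)\le f(x_k)-\rho(\alpha_k)$. Then $\E[T_\eps]\le\eps^{-2}e^{10\sqrt{\log(1/\eps)}}$ for sufficiently small~$\eps$.
\end{proposition}

\begin{proof}
The proofs of Lemmas~\ref{lm:count} and~\ref{lm:tail} apply unchanged. In Lemma~\ref{lm:count}, at most $\Delta/r$ \Full{} iterations now succeed. Hence $T_\eps=O(\eps^{-2}4^J)$, and the bound on $\E[16^J]$ in the proof of Theorem~\ref{th:upper} finishes the argument.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The curvature test and the switch condition give the implemented full-low evaluation method a polynomial complexity bound with no hypothesis on its BFGS matrices. In dimension three or more the exponent is eight, and no sharper analysis of the same method can lower it. In the worst case, the hybrid is thus much slower than its direct-search component.

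These are asymptotic statements in exact arithmetic. The slow functions depend on~$\eps$, the iterates travel a distance that grows as $\eps\to0$, and the matrices become extremely ill conditioned. The results do not conflict with the good numerical behaviour reported in~\cite{BSV}. We leave open the exponent for $n\le2$, the exponent when the diameter of the initial level set is bounded independently of~$\eps$, and the best constant in the subpolynomial factor of~\eqref{eq:main}.

\end{document}
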